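# Learning from Infinite Data at Asymptotically Optimal Cost: Smooth Iterations on Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingos and Hulten asked how quickly one can learn a model that, with probability $1-\delta$, is within squared distance $\epsilon$ of the one EM would produce from infinite data. We determine the number of example accesses required as $\epsilon\to0$, including the constant. It is $(q+o(1))/\epsilon$, where $q$ is a Gaussian quantile determined by the infinite-data run. Our algorithm meets this budget with probability tending to one, and no algorithm with the same distribution-free guarantee does so with a smaller constant. The result covers EM for Gaussian mixtures and other smooth iterations. It holds for any distribution on a known box and any starting point, provided the infinite-data run stops and no step ties with the fixed convergence threshold. Nearly all examples are merely counted in a histogram, although the fraction needing more work vanishes slowly in high dimension. On a simple family of problems, the bound of Domingos and Hulten needs a number of examples exponential in the number of iterations, while $q$ stays bounded.

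## 1 The Cost of Large-Scale Learning

When examples are plentiful, a learner has to decide how many of them to process. Domingos and Hulten [6] made this decision precise: spend as little time as possible, subject to a guarantee on the distance to the model that infinite data would give. For mixtures of Gaussians with known weights and covariances, they bounded this distance by passing error intervals from each EM iteration to the next. Their algorithm VFEM chooses its sample sizes from that bound. The bound needs no assumption on the data beyond a known range. However, the intervals can grow geometrically even while EM contracts, and the least possible cost was left undetermined.

The mean of a bounded random vector shows what to aim for. Let $q_\delta(V)$ be the least $q\ge0$ such that $\Pr(\|Z\|^2>q)\le\delta$ for $Z\sim\mathcal N(0,V)$. If the vector has covariance $V$, the central limit theorem suggests that $q_\delta(V)/\epsilon$ examples give squared error $\epsilon$. We show that an entire run of EM, together with its guarantee, asymptotically costs no more than one such mean. The method has three steps:

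1. Run the learner on a small pilot sample. Use the Jacobians of this run to express its error as a single mean, with a second-order remainder bounded at run time.
2. Estimate the corresponding covariance, and compute a sample size from it.
3. Estimate the mean in one pass, using a histogram for most examples and an exact evaluation for a random few.

For bounded data, and barring ties in the convergence test, this takes $(q_\delta(\Sigma)+o(1))/\epsilon$ example accesses, for a matrix $\Sigma$ defined below (Theorem 2). The constant is optimal at each such distribution (Theorem 4). The data need not come from a mixture, EM need not contract, and the weights and covariances may be learned. We obtain the same conclusions for the limit of EM when that limit is an attracting fixed point (Theorem 3).

Later finite-sample analyses of EM typically assume a correctly specified, separated mixture and a good start [2, 3, 9], or local contraction [12]. These are hypotheses on the unknown distribution, whereas our guarantee is checked during the run. Frostig et al. [7] attain the best constant in one pass for strongly convex problems. BlinkML [14] sizes a subsample by a normal approximation.

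Our ingredients also have precedents. First-order expansions of nested expectations and of algorithm trajectories appear in Dentcheva et al. [5] and Li and Giessing [10]. Our correction is a form of Le Cam's one-step estimator [21], which Lumley [11] applied to subsamples. Verifying a trajectory through its linearization is familiar in numerical dynamics [19]. Two-stage sampling is due to Stein [20], and finite-sample guarantees based on Gaussian approximation are developed in [1, 8, 17]. Moore [13] used spatial cells to accelerate EM, and we remove the bias of cells by the randomization of Rhee and Glynn [18]. What is new, to our knowledge, is a distribution-free guarantee for the whole run whose cost, counting computation as well as sampling, matches a lower bound.

## 2 A Second-Order Loss Bound for EM

Examples are drawn independently from an unknown distribution $P$ on a known box $\mathcal X\subset\mathbb R^D$, scaled to have diameter one and to contain the origin. We write $Ph$ for the mean of a function $h$ of the example. Vector norms are Euclidean. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

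The infinite-data learner starts from a given $z_0$ in an open set $\mathcal Z\subset\mathbb R^p$ and computes

$$z_i=Pf(z_{i-1}),\qquad \theta_i=G(z_i)\in\mathbb R^d, \tag{1}$$

where $f(z)$ abbreviates $f(z,\cdot)$. Given $\gamma>0$, it stops at the first step $m\ge1$ with $\|\theta_m-\theta_{m-1}\|^2\le\gamma$ and returns $M_\infty=\theta_m$. The loss of a model $M$ is $\|M-M_\infty\|^2$. We call $P$ *regular* if the run stops without leaving $\mathcal Z$ and

$$g=\min_{1\le i\le m}\big|\,\|\theta_i-\theta_{i-1}\|-\sqrt\gamma\,\big|>0 .$$

Throughout, the iteration is assumed *smooth* in the following sense. The maps $f$ and $G$ are twice continuously differentiable in $z$, with derivatives denoted by primes. There is a known function $\Lambda:\mathcal Z\to[1,\infty)$ such that the closed ball $\mathcal B(z)$ of radius $1/\Lambda(z)$ about $z$ lies in $\mathcal Z$. On this ball, for all $x$:

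- $\Lambda$ is at most $2\Lambda(z)$;
- $\|f\|$, $\|f'\|_F$, $\|f''\|_F$, $\|G'\|_F$, $\|G''\|_F$ and the Lipschitz constant of $f$ in $x$ are at most $\Lambda(z)$.

**EM is smooth.** For $K$ Gaussians, take $z=(z_k^0,z_k^1,z_k^2)_{k\le K}$ and $f(z,x)=(w_k(x)(1,x,xx^\top))_{k\le K}$. Here $w_k(x)$ is the posterior probability of component $k$ under the parameters $G(z)$, which are

$$\pi_k=z_k^0,\qquad \mu_k=z_k^1/z_k^0,\qquad \Gamma_k=z_k^2/z_k^0-\mu_k\mu_k^\top .$$

The set $\mathcal Z$ is defined by $z_k^0>0$ and $\Gamma_k\succ0$. An evaluation of $f$ is an E step on one example. For the version in [6], drop $z_k^2$, use the known $\pi_k$ and $\Gamma_k$, and let $G$ return only the means.

Let $\varsigma(z)$ be the least of $1$, $1/\|z\|$, the $z_k^0$ and the eigenvalues of the $\Gamma_k$. The $w_k$ are a softmax of log-densities, and the first two partial derivatives of the softmax are bounded by absolute constants. The first two derivatives of the log-densities and of $G$ are polynomials of bounded degree in $x$, $z$, $1/z_k^0$ and $\Gamma_k^{-1}$. So the norms listed above, and the local Lipschitz constant of $\varsigma$, are at most $(2KD/\varsigma)^{c_1}$ for an absolute constant $c_1$. Take $\Lambda=(2KD/\varsigma)^{c_0}$, with $c_0$ a sufficiently large absolute constant. Then $\varsigma$ changes by a fraction at most $1/(2c_0)$ on $\mathcal B(z)$, which gives both requirements.

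In the version of [6], every $P$ is regular for all but countably many $\gamma$. Indeed, a step that moves the means by $\Delta_k$ raises the expected log-likelihood by at least $\frac12\sum_k(Pw_k)\Delta_k^\top\Gamma_k^{-1}\Delta_k$. The log-likelihood is bounded above. After the first step the means lie in $\mathcal X$, so the $w_k$ are bounded below. Hence the step lengths tend to zero, and only their squares are exceptional values of $\gamma$.

**Propagating the error.** Put $J_i=Pf'(z_{i-1})$ and $\Phi_{ji}=J_j\cdots J_{i+1}$, with $\Phi_{jj}=I$. Define

$$A_j=\max_{l\le j}\sum_{i=1}^l\|\Phi_{li}\|,\qquad \Lambda_j=\max_{0\le i\le j}\Lambda(z_i),$$

$$\phi_j(x)=G'(z_j)\sum_{i=1}^j\Phi_{ji}\big(f(z_{i-1},x)-z_i\big). \tag{2}$$

The function $\phi_j$ has mean zero, is bounded by $2A_j\Lambda_j^2$, and is $A_j\Lambda_j^2$-Lipschitz. The matrix that will determine the cost is $\Sigma=P\phi_m\phi_m^\top$.

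Now run (1) with $P$ replaced by the empirical distribution $\hat P$ of $n$ examples, reused at every step. Hats denote the quantities of this run, all of which can be computed. Fix $\eta\in(0,1)$ and set

$$t_j=\sqrt{\frac{8\ln(4j(j+1)/\eta)}{n}},\qquad \rho_j=2\hat A_j\hat\Lambda_jt_j .$$

Call step $j\ge1$ *certified* if $\hat z_0,\dots,\hat z_j\in\mathcal Z$ and $8\hat A_j\hat\Lambda_j\rho_j\le1$.

Pinelis [15, Theorem 3.5] shows that a sum of independent centered vectors with norms at most $b_i$ exceeds $y$ in norm with probability at most $2\exp(-y^2/(2\sum b_i^2))$. Thus, for the average $\bar Y$ of $n$ independent copies of a vector $Y$ with $\|Y\|\le b$, and for $Z\sim\mathcal N(0,V)$,

$$\Pr(\|\bar Y-EY\|>bt)\le2e^{-nt^2/8},\qquad \Pr(\|Z\|>y)\le2e^{-y^2/(2\operatorname{tr}V)} . \tag{3}$$

The second bound follows by writing $Z$ as a limit in distribution of sums with random signs.

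Let $\mathcal E$ be the event that $\|(\hat P-P)h\|_F\le t_i\sup_x\|h(x)\|_F$ for both $h=f(z_{i-1})$ and $h=f'(z_{i-1})$, at every $i$ for which these are defined. The points $z_i$ are not random, so (3) and a union bound give $\Pr(\mathcal E)\ge1-\eta$.

Assume that $\mathcal E$ holds and step $j$ is certified. Drop the subscript $j$ from $\hat A,\hat\Lambda,t,\rho$, and let $e_i=z_i-\hat z_i$, so $e_0=0$. If $i\le j$ and $\|e_{i-1}\|\le\rho$, then $z_{i-1}\in\mathcal B(\hat z_{i-1})$. Expanding $\hat Pf$ about $\hat z_{i-1}$ gives

$$e_i=\hat J_ie_{i-1}+(P-\hat P)f(z_{i-1})+v_i,\qquad \|v_i\|\le\hat\Lambda\rho^2/2 . \tag{4}$$

If (4) holds for all $i\le l$, unrolling it yields

$$\|e_l\|\le\hat A(\hat\Lambda t+\hat\Lambda\rho^2/2)\le\rho/2+\rho/16 .$$

By induction, $\|e_i\|\le\rho$ for all $i\le j$.

Next expand $f(\hat z_{i-1},x)$ about $z_{i-1}$. The bound on $f'$ in $\mathcal E$, together with $t\le\rho/2$, gives

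$$\big\|(P-\hat P)\big(f(z_{i-1})-f(\hat z_{i-1})\big)\big\|\le\hat\Lambda t\rho+\hat\Lambda\rho^2\le\tfrac32\hat\Lambda\rho^2 .$$

Also $(P-\hat P)f(\hat z_{i-1})=Pf(\hat z_{i-1})-\hat z_i$. So by (4), $e_j$ is within $2\hat A\hat\Lambda\rho^2$ of $\sum_i\hat\Phi_{ji}(Pf(\hat z_{i-1})-\hat z_i)$. Finally, $\theta_j-\hat\theta_j$ is within $\hat\Lambda\rho^2/2$ of $G'(\hat z_j)e_j$. We have proved the following.

**Theorem 1.** *For a smooth iteration and any $P$ on $\mathcal X$, the following holds on the event $\mathcal E$, which has probability at least $1-\eta$. At every certified step $j$, the points $z_0,\dots,z_j$ lie in $\mathcal Z$, we have $\|z_i-\hat z_i\|\le\rho_j$ and $\|\theta_i-\hat\theta_i\|\le\hat\Lambda_j\rho_j$ for $i\le j$, and*

$$\|\theta_j-\hat\theta_j-P\hat\phi_j\|\le3\hat A_j\hat\Lambda_j^2\rho_j^2 . \tag{5}$$

The bound uses norms of products of Jacobians, so expansion in one step can be offset by contraction in another. The right side of (5) is of order $1/n$, so a pilot of little more than $\epsilon^{-1/2}$ examples will suffice. To bound the cost, we must also compare the run-time quantities with their infinite-data counterparts.

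**Lemma 1.** *On $\mathcal E$ the following hold.*

*(a) If step $j$ is certified, then $\hat\Lambda_j\le2\Lambda_j$, $\hat A_j\le2A_j$, and $\|\hat J_i-J_i\|\le2\hat\Lambda_j\rho_j$ for $i\le j$. Moreover, $\sup_x\|\hat\phi_j-\phi_j\|\le(2A_j\Lambda_j)^{O(1)}t_j$.*

*(b) If $z_0,\dots,z_k\in\mathcal Z$ and $1600A_k^2\Lambda_k^4t_k\le1$, then steps $1,\dots,k$ are certified.*

*Proof.* (a) Since $z_i\in\mathcal B(\hat z_i)$, we have $\Lambda(z_i)\le2\hat\Lambda$. Thus $\|e_i\|\le1/(8\hat\Lambda)\le1/\Lambda(z_i)$, and so $\Lambda(\hat z_i)\le2\Lambda(z_i)$. Next, $\|\hat J_i-J_i\|\le\hat\Lambda(\rho+t)\le2\hat\Lambda\rho$. The identity

$$\hat\Phi_{li}-\Phi_{li}=\sum_{k=i+1}^l\hat\Phi_{lk}(\hat J_k-J_k)\Phi_{k-1,i}$$

gives $\sum_i\|\hat\Phi_{li}-\Phi_{li}\|\le2\hat\Lambda\rho\hat AA_j\le A_j/4$ for $l\le j$. Hence $\hat A\le2A_j$. The other two factors in (2) differ from their hatted versions by at most $\hat\Lambda\rho$ and $2\hat\Lambda\rho$, which gives the last claim.

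(b) Write $A,\Lambda,t$ for $A_k,\Lambda_k,t_k$, and suppose the steps before $j\le k$ are certified. By (a) and Theorem 1, $\hat A_{j-1}\le2A$, $\hat\Lambda_{j-1}\le2\Lambda$, $z_{j-1}\in\mathcal B(\hat z_{j-1})$ and $\|e_{j-1}\|\le8A\Lambda t$. For $j=1$ these statements are trivial, with $\hat A_0=0$. Therefore

$$\|e_j\|\le\Lambda t+2\Lambda\|e_{j-1}\|\le17A\Lambda^2t\le1/\Lambda .$$

So $\hat z_j\in\mathcal B(z_j)$ and $\hat\Lambda_j\le2\Lambda$. Also $\hat A_j\le1+2\Lambda\cdot2A\le5A\Lambda$. Thus $8\hat A_j\hat\Lambda_j\rho_j\le1600A^2\Lambda^4t\le1$. ∎

## 3 A Faster EM Algorithm

Fix $0<\epsilon,\delta\le1/2$. An answer is *wrong* if its loss exceeds $\epsilon$ or if $M_\infty$ is undefined. An algorithm is *valid* if, for every $P$ on $\mathcal X$, the probability that it halts with a wrong answer is at most $\delta$. As in [6], each visit to an example counts as one access.

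**Goal:** *Among valid algorithms, minimize the number of example accesses.*

By (5), what remains after the pilot is to estimate the mean $P\hat\phi_m$. Hoeffding-type bounds would lose the constant here. An additive normal approximation would introduce powers of $1/\delta$. We therefore use a multiplicative form of Lindeberg's replacement argument. Write $r_\delta(V)=\sqrt{q_\delta(V)}$, and set

$$\alpha=\epsilon^{1/9}/16,\qquad \delta'=(1-8\alpha)\delta,\qquad s=\ln\frac1{\alpha\delta},\qquad \lambda=\frac{2s+1}{\alpha}.$$

**Lemma 2.** *There is an absolute constant $C\ge1$ with the following property. Let $\bar Y$ be the average of $N$ independent copies of $Y$, which has covariance $V$ and norm at most $b$, with $b\ge1$. Let $\hat V\succeq0$ be a fixed matrix of trace at most $2b^2$. If*

$$C\lambda^2\|V-\hat V\|_1\le\alpha\qquad\text{and}\qquad C\lambda^3b^3\le\alpha\sqrt N, \tag{6}$$

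*then $\Pr\big(\sqrt N\|\bar Y-EY\|>r_{\delta'}(\hat V)+\alpha\big)\le(1-2\alpha)\delta$.*

*Proof.* Let $r=r_{\delta'}(\hat V)$, $S(y)=1/(1+e^{-y})$, and

$$u(w)=S\Big(\sqrt{1+\lambda^2\|w\|^2}-\lambda r-1-s\Big).$$

Then $u\le e^{-s}$ when $\|w\|\le r$, and $u\ge1/(1+e^{-s})$ when $\|w\|\ge r+\alpha$.

The first three derivatives of $S$ are at most $S$ in absolute value. Along a unit-speed line, those of the square root are at most $\lambda$, $\lambda^2$ and $3\lambda^3$ in absolute value. So those of $u$ are bounded by $\lambda u$, $2\lambda^2u$ and $7\lambda^3u$. In particular, $|\ln u(w+v)-\ln u(w)|\le\lambda\|v\|$. The second-order Taylor expansion of $u(w+v)$ about $w$ therefore has remainder at most $\frac76\lambda^3\|v\|^3e^{\lambda\|v\|}u(w)$.

Let $\xi_i=(Y_i-EY)/\sqrt N$, and let $\zeta_i\sim\mathcal N(0,\hat V/N)$ be independent of each other and of the $\xi_i$. By (6), $\lambda b\le\sqrt N$. Using (3) for $\zeta_i$, both $v=\xi_i$ and $v=\zeta_i$ satisfy $E\|v\|^3e^{\lambda\|v\|}=O(b^3N^{-3/2})$.

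Put $W_j=\sum_{i<j}\xi_i+\sum_{i>j}\zeta_i$. In the expansions about $W_j$ the linear terms have mean zero, so

$$Eu(W_j+\xi_j)-Eu(W_j+\zeta_j)\le\frac{Eu(W_j)}N\Big(\lambda^2\|V-\hat V\|_1+O\big(\lambda^3b^3/\sqrt N\big)\Big).$$

By Jensen's inequality, $Eu(W_j+\zeta_j)\ge e^{-\lambda E\|\zeta_j\|}Eu(W_j)\ge e^{-\sqrt2}Eu(W_j)$. For large enough $C$, each replacement thus multiplies the expectation by at most $1+\alpha/N$. Hence

$$Eu\Big(\sum_i\xi_i\Big)\le e^\alpha Eu\Big(\sum_i\zeta_i\Big)\le e^\alpha(\delta'+\alpha\delta).$$

By Markov's inequality, the probability in the lemma is at most $(1+\alpha\delta)e^\alpha(1-7\alpha)\delta\le e^{-5\alpha}\delta\le(1-2\alpha)\delta$. ∎

Little is lost by using $\hat V$ and $\delta'$ in place of $\Sigma$ and $\delta$:

$$r_{\delta'}(\hat V)\le r_\delta(\Sigma)+42\alpha\|\Sigma\|^{1/2}+\sqrt{2\|\hat V-\Sigma\|_1\ln(2/(\alpha\delta))}. \tag{7}$$

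To see this, let $\zeta$ be a standard normal vector and $\Psi$ the upper tail function of a standard normal variable. The Gaussian isoperimetric inequality [4] says that if a set has probability at least $1-\delta$, the complement of its $y$-neighborhood has probability at most $\Psi(\Psi^{-1}(\delta)+y)$. This is at most $\delta e^{-y/2}$, because $-\Psi'/\Psi\ge1/2$ on $[0,\infty)$.

Apply this to $\{\|\Sigma^{1/2}\zeta\|\le r_\delta(\Sigma)\}$ with $y=-2\ln(1-9\alpha)\le42\alpha$. It shows that $\|\Sigma^{1/2}\zeta\|$ exceeds the first two terms of (7) with probability at most $(1-9\alpha)\delta$. The Powers–Størmer inequality [16] states that $\|\hat V^{1/2}-\Sigma^{1/2}\|_F^2\le\|\hat V-\Sigma\|_1$. So by (3), $\|(\hat V^{1/2}-\Sigma^{1/2})\zeta\|$ exceeds the last term with probability at most $\alpha\delta$. This proves (7).

**The algorithm.** We call the algorithm PCEM, for pilot-and-correct EM. It has an integer parameter $H\ge1$. Divide each side of $\mathcal X$ into $H$ equal parts, and let $[x]$ be the center of the cell containing $x$. Each round and each stage uses new examples.

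1. *Pilot.* In round $\nu=1,2,\dots$, run the learner on $2^\nu$ examples with $\eta=\alpha\delta/(\nu(\nu+1))$. Abandon the round as soon as a step $j$ is not certified or has
$$\big|\,\|\hat\theta_j-\hat\theta_{j-1}\|-\sqrt\gamma\,\big|\le2\hat\Lambda_j\rho_j .$$
If the run stops at step $j$ without being abandoned, accept it when the right side of (5) is at most $\alpha\sqrt\epsilon$. Otherwise start the next round. On acceptance, set $\hat\theta=\hat\theta_j$, $\hat\phi=\hat\phi_j$ and $b=3\hat A_j\hat\Lambda_j^2$.

2. *Sizing.* For an example $X$ and an independent coin $\beta\in\{0,1\}$ with mean $1/H$, let
$$Y=\hat\phi([X])+H\beta\big(\hat\phi(X)-\hat\phi([X])\big). \tag{8}$$
Let $\hat V$ be the average of $\frac12(Y_1-Y_2)(Y_1-Y_2)^\top$ over $\lceil32db^4C^2\lambda^4\alpha^{-2}\ln(2/(\alpha\delta))\rceil$ independent pairs of copies of $Y$. Compute $\tilde r\in[r_{\delta'}(\hat V),r_{\delta'}(\hat V)+\alpha]$, and set
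$$N=\left\lceil\max\left\{\frac{(\tilde r+\alpha)^2}{(1-\alpha)^2\epsilon},\ \frac{C^2\lambda^6b^6}{\alpha^2}\right\}\right\rceil . \tag{9}$$

3. *Correction.* Return $\hat\theta+\bar Y$, where $\bar Y$ averages $N$ copies of $Y$. For the first term of (8), count the examples in each cell and evaluate $\hat\phi$ once per cell. Evaluate the second term only when $\beta=1$.

**Validity.** The events $\mathcal E$ of all rounds hold except with probability $\alpha\delta$. On these events, Theorem 1 bounds the error in the length of a certified step by $2\hat\Lambda_j\rho_j$. So until a round is abandoned, it makes the same stopping decisions as the infinite-data run. An accepted round therefore has $j=m$, and

$$\|M_\infty-\hat\theta-P\hat\phi\|\le\alpha\sqrt\epsilon . \tag{10}$$

Condition on the pilot. Then $EY=P\hat\phi$. The bounds following (2), with $\|x-[x]\|\le1/H$, give $\|Y\|\le b$. The matrices averaged in $\hat V$ have mean $V=\operatorname{Cov}Y$, and their traces and Frobenius norms are at most $2b^2$. By (3) and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$, the first condition of (6) fails with probability at most $\alpha\delta$. The second holds by (9).

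Now condition on a $\hat V$ satisfying (6). Lemma 2 gives $\|\bar Y-P\hat\phi\|\le(1-\alpha)\sqrt\epsilon$ except with probability $(1-2\alpha)\delta$. With (10), the loss is then at most $\epsilon$. The three failure probabilities sum to $\delta$.

**Cost.** We charge unit cost for real arithmetic, elementary functions, rounding, the normal distribution function, array access and coin tosses, and polynomial cost for eigenvalues. Let $T$ bound the cost of evaluating $f,f',G,G'$ and $\Lambda$. For EM, $T$ is polynomial in $K$ and $D$. For regular $P$, put

$$\kappa=2+D+p+d+T+m+A_m+\Lambda_m+\ln\frac1{\epsilon\delta}+|\ln g| .$$

We write $a\lesssim a'$ for $a\le\kappa^{O(1)}a'$, with an absolute exponent. Assume the events $\mathcal E$ and the first condition of (6).

No round goes beyond step $m$. By Lemma 1 and Theorem 1, a round is accepted whenever

$$1600A_m^2\Lambda_m^4t_m\le1,\qquad 64A_m\Lambda_m^2t_m<g,\qquad 1536A_m^3\Lambda_m^4t_m^2\le\alpha\sqrt\epsilon .$$

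The sample sizes double, so the pilot uses $\lesssim g^{-2}+1/(\alpha\sqrt\epsilon)$ examples and operations in total.

Whichever round is accepted has $t_m\le\rho_m\le\epsilon^{1/4}\lesssim\alpha^2$. Lemma 1(a) then gives $b\lesssim1$ and $\sup_x\|\hat\phi-\phi_m\|\lesssim\alpha^2$. Estimating $\hat V$ therefore costs $\lesssim\alpha^{-6}$.

To compute $\tilde r$, diagonalize $\hat V$, so that the squared Gaussian norm becomes a sum of $d$ independent terms. Round each term up to a multiple of $\alpha^2/d$ and convolve the distributions. This raises the quantile by at most $\alpha^2$. By (3), values above $4b^2\ln(4/\delta)+\alpha^2$ can be ignored. The cost is $\lesssim\alpha^{-4}$.

It remains to bound $N$. Let $\Delta=\hat\phi(X)-\hat\phi([X])$. Then $Y=\hat\phi(X)+(H\beta-1)\Delta$, and so

$$V=\operatorname{Cov}\hat\phi(X)+(H-1)E\Delta\Delta^\top .$$

With $\omega=\sqrt{H-1}/H$, the last term has trace at most $b^2\omega^2$. Hence $\|\hat V-\Sigma\|_1\lesssim(\alpha+\omega)^2$. Both $\|\Sigma\|$ and $r_\delta(\Sigma)$ are $\lesssim1$, so (7) and (9) give

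$$N-q_\delta(\Sigma)/\epsilon\ \lesssim\ (\alpha+\omega)/\epsilon+\alpha^{-8}.$$

In particular $N\lesssim1/\epsilon$. Finding an example's cell takes $O(D)$ operations. By Chernoff's bound, at most $2N/H+s$ coins equal one, except with probability $\alpha\delta$. Each such coin, and each of the $H^D$ cells, costs $\lesssim1$. Since $\alpha/\epsilon$ and $\alpha^{-8}$ are both of order $\epsilon^{-8/9}$, we obtain our main result.

**Theorem 2.** *For a smooth iteration, $\gamma>0$, $0<\epsilon,\delta\le1/2$ and any $H\ge1$, PCEM is valid. If $P$ is regular, then with probability at least $1-\epsilon^{1/9}\delta$ it halts after drawing at most*

$$\frac{q_\delta(\Sigma)}{\epsilon}+\kappa^c\left(\epsilon^{-8/9}+g^{-2}+\frac{\sqrt{H-1}}{H\epsilon}\right)$$

*examples, where $c$ is an absolute constant. On the same event it spends $O(D)$ operations on each example, and at most*

$$\kappa^c\left(\epsilon^{-8/9}+g^{-2}+\frac1{H\epsilon}+H^D\right)$$

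*operations on everything else, including all E steps and all repeated accesses.*

With $H=1$, every term is polynomial in the parameters, and each example of the last stage receives $m$ E steps. Now take $H=\lfloor\epsilon^{-1/(D+1)}\rfloor$ and let $\epsilon\to0$ with everything else fixed. The number of accesses is at most

$$\frac{q_\delta(\Sigma)}\epsilon+O\Big(\epsilon^{-1+1/\max\{9,\,2D+2\}}\ln^{O(1)}(1/\epsilon)\Big),$$

and only $o(1/\epsilon)$ E steps are performed. To leading order, the running time is the time needed to put $q_\delta(\Sigma)/\epsilon$ examples into a histogram. The numbers of iterations and components affect it only through $\Sigma$.

## 4 Running EM to Convergence

We can also allow the infinite-data learner infinitely many iterations. The *limit target* is $M_\infty=G(z_*)$, defined when $z_i\to z_*\in\mathcal Z$. For this target, call $P$ regular if $z_*$ exists and $J_*=Pf'(z_*)$ has spectral radius less than one. Let $\Sigma$ be the covariance of

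$$\phi_*(x)=G'(z_*)(I-J_*)^{-1}\big(f(z_*,x)-z_*\big).$$

This function needs a single E step. We can therefore take $H=1$ and $Y=\hat\phi(X)$, with no histogram.

Only the pilot changes. Round $\nu$ now runs for $j=\nu^2$ steps and is abandoned unless step $j$ is certified. Dropping the subscript $j$, put

$$y=\hat z_{j-1},\qquad \hat J=\hat Pf'(y),\qquad a=2\sum_{l=0}^{j-1}\|\hat J^l\|,\qquad R=11a^2\rho .$$

Accept the round if

$$\|\hat J^j\|\le\tfrac12,\qquad \|\hat z_j-y\|\le3\rho,\qquad 4a\hat\Lambda R\le1,\qquad 3a\hat\Lambda^2R^2\le\alpha\sqrt\epsilon .$$

Then set $\hat\theta=G(y)$ and $\hat\phi(x)=G'(y)(I-\hat J)^{-1}(f(y,x)-y)$. The first test gives $\sum_{l\ge0}\|\hat J^l\|\le a$, so the inverse exists and $b=3a\hat\Lambda^2$ bounds $\|\hat\phi\|$.

For validity it suffices to establish (10) on $\mathcal E$. The norm $|v|=\sum_{l\ge0}\|\hat J^lv\|$ satisfies $\|v\|\le|v|\le a\|v\|$ and $|\hat Jv|=|v|-\|v\|$. For $\|z-y\|\le R$, comparison through $z_{j-1}$ gives

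$$\|Pf'(z)-\hat J\|\le\hat\Lambda(R+2\rho+t)\le2\hat\Lambda R\le1/(2a). \tag{11}$$

On this ball, $z\mapsto Pf(z)$ therefore contracts $|\cdot|$ by the factor $1-1/(2a)$. Since $\|z_j-z_{j-1}\|\le5\rho$, induction shows that the path from $z_{j-1}$ onward has Euclidean length at most $10a^2\rho$ and stays in the ball. It converges there to a fixed point $z_*$.

By (11), $(I-\hat J)(z_*-y)$ is within $2\hat\Lambda R^2$ of $Pf(y)-y$. Inverting and expanding $G$ bounds the left side of (10) by $3a\hat\Lambda^2R^2$, as required.

For the cost, fix a regular $P$ and let constants depend on it. Choose a norm in which $J_*$ contracts. Since $J_i\to J_*$, the $A_j$ and $\Lambda_j$ are bounded and $z_i\to z_*$ geometrically. As $j=\nu^2$ and $t_j\ge2^{-\nu/2}$, both $z_{j-1}$ and $z_j$ are within $o(t_j)$ of $z_*$.

Suppose $t_j$ is below a small constant, which forces $\nu$ to be large. By Lemma 1, step $j$ is certified, $\rho=O(t_j)$, $\|\hat z_j-y\|\le3\rho$, $y=z_*+O(t_j)$ and $\hat J=J_*+O(t_j)$. Consequently $a=O(1)$, $\|\hat J^j\|\le1/2$ and $\sup_x\|\hat\phi-\phi_*\|=O(t_j)$.

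So a round is accepted once $t_j^2$ is below a constant multiple of $\alpha\sqrt\epsilon$, and every accepted round has $t_j\le\epsilon^{1/4}$. For small $\epsilon$, the analysis of the last two stages applies unchanged.

**Theorem 3.** *For a smooth iteration, the modified algorithm is valid for the limit target. For fixed $\delta\le1/2$ and regular $P$, with probability tending to one as $\epsilon\to0$, the number of examples and the number of E steps are both at most $q_\delta(\Sigma)/\epsilon+O(\epsilon^{-8/9}\ln^{O(1)}(1/\epsilon))$.*

## 5 Comparisons

We compare PCEM first with every valid algorithm and then with VFEM. Both comparisons are analytical.

**All valid algorithms.** Let $P$ be regular for either target, and let $\phi$ be $\phi_m$ or $\phi_*$ accordingly. For a bounded $h$ with $Ph=0$, define $Q_y$ by $dQ_y=(1+yh)\,dP$ for small real $y$. Then

$$\frac{d}{dy}M_\infty(Q_y)\Big|_{y=0}=P(h\phi). \tag{12}$$

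For the threshold target, differentiating (1) gives $\dot z_i=J_i\dot z_{i-1}+P[h(f(z_{i-1})-z_i)]$, and $g>0$ keeps $m$ constant for small $y$. For the limit target, there is a ball about $z_*$, in a suitable norm, that $z\mapsto Q_yf(z)$ contracts into itself for all small $y$. The run enters this ball for all small $y$, and the implicit function theorem gives (12).

Given (12), the local asymptotic minimax theorem [21, Theorem 25.21] states the following. Let $dQ_{n,h}=(1+h/\sqrt n)\,dP$. For any estimators $\hat M_n$ based on $n$ examples and any $u>0$,

$$\sup_I\ \liminf_{n\to\infty}\ \max_{h\in I}\ \Pr_{Q_{n,h}}\big(n\|\hat M_n-M_\infty(Q_{n,h})\|^2>u\big)\ \ge\ \Pr(\|Z\|^2>u). \tag{13}$$

Here $Z\sim\mathcal N(0,\Sigma)$, and $I$ ranges over finite sets of bounded mean-zero functions. Randomized estimators are covered by attaching an independent uniform variable to each example.

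Let $0<q'<u<q_\delta(\Sigma)$, so that the right side of (13) exceeds $\delta$. Suppose that, along a sequence $\epsilon\to0$, some valid algorithms halt within $q'/\epsilon$ examples with $P$-probability tending to one. Pass to a subsequence on which the integers $n=\lceil q'/\epsilon\rceil$ are distinct. Let $\hat M_n$ be the algorithm's answer if it halts within $n$ examples. In all other cases, and for all other $n$, let $\hat M_n=0$.

The likelihood ratio of $Q_{n,h}^n$ to $P^n$ has second moment at most $e^{Ph^2}$. By the Cauchy–Schwarz inequality, the algorithms also halt within $n$ examples with $Q_{n,h}$-probability tending to one. They are valid at $Q_{n,h}$, and eventually $n\epsilon\le u$. So the left side of (13) is at most $\delta$, a contradiction.

**Theorem 4.** *Fix a smooth iteration, either target, $0<\delta\le1/2$ and a regular $P$. For each $\epsilon$, take any valid algorithm, which may be sequential, randomized and tailored to $P$. Let $N_\epsilon$ be the number of examples it reads, counted as infinite if it does not halt. Then for every $0<q'<q_\delta(\Sigma)$,*

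$$\liminf_{\epsilon\to0}\ \Pr_P(N_\epsilon>q'/\epsilon)>0 .$$

Every example read costs at least one access. Thus $q_\delta(\Sigma)$ is exactly the best constant for an access budget that is met with probability tending to one.

**VFEM.** Fix $B\ge2$ and $\tau=1/(16B)$. Let $P$ be uniform on the two points $1/2\pm\tau$ of $[0,1]$. Fit two equally weighted components with known variance $\sigma^2=2\tau^2$, starting from the means $1/2\pm\tau/4$.

The infinite-data means are $1/2\pm y_i$, where $y_i=\tau\tanh(y_{i-1}/(2\tau))$. So $y_i\le\tau/4$, and $2^iy_i$ has a positive limit. It follows that $m=\frac12\log_2(1/\gamma)+O(1)$ as $\gamma\to0$. At the limit point, the Jacobian of the update of the means is

$$\frac14\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The matrix $J_*$ is the product of the same two factors (the E and M steps) in the opposite order, so it also has spectral radius $1/2$. Hence $A_m$, $\Lambda_m$ and $\Sigma$ are bounded uniformly in $\gamma$.

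Let $\varepsilon_i$ be VFEM's bound on the error of one mean after iteration $i$, and suppose its bounds are correct. By [6, Eq. 3], $\varepsilon_1^2\ge1/(2n_1)$, where $n_1$ is the size of its first sample.

In iteration $i$, VFEM replaces each weight $w$ by bounds $w^-\le w\le w^+$. To obtain $w^-$, it increases the distance $\ell$ from the example to the current mean by $\varepsilon_{i-1}$ in the numerator, and it enlarges the denominator. The interval contains the infinite-data mean, so $\ell+\varepsilon_{i-1}\ge3\tau/4$. Therefore

$$\frac{w^-}{w}\le\exp\left(-\frac{\varepsilon_{i-1}(2\ell+\varepsilon_{i-1})}{2\sigma^2}\right)\le e^{-3B\varepsilon_{i-1}} .$$

The data are positive, and the new mean $\hat\mu_i=\sum wx/\sum w$ is at least $1/3$. So [6, Eq. 2] gives

$$\varepsilon_i\ge\frac{\sum w^+x}{\sum w^-}-\hat\mu_i\ge\hat\mu_i\big(e^{3B\varepsilon_{i-1}}-1\big)\ge B\varepsilon_{i-1}.$$

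The final loss bound [6, Eq. 4] is a maximum over the possible stopping iterations, which include $m$. It is thus at least $\varepsilon_m^2$.

**Proposition 1.** *On this problem, any run of VFEM whose error bounds are correct and whose loss bound is at most $\epsilon$ uses at least $B^{2m-2}/(2\epsilon)$ examples. For fixed $\delta$, the optimal constant $q_\delta(\Sigma)$ is bounded independently of $m$.*

VFEM requires its loss target to be at most $\gamma/3$, so the case $\epsilon=\gamma/3\to0$ is also of interest. Let $\sqrt\gamma$ run through the geometric means of consecutive step lengths. Then $g$ is of order $\sqrt\epsilon$ and $\kappa=O(\ln(1/\epsilon))$. By Theorem 2 with $H=1$, PCEM takes time $\epsilon^{-1}\ln^{O(1)}(1/\epsilon)$. VFEM needs $\Omega(\epsilon^{-1-\log_2B})$ examples, and $B$ is arbitrary.

## 6 Conclusion

For smooth iterations on bounded data, matching the infinite-data model reduces to a small pilot run and the estimation of one mean. At every regular distribution this attains the least possible number of example accesses to leading order, among budgets met with probability tending to one. The guarantee on the loss holds at finite sample sizes and for every distribution on the box.

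The optimality is asymptotic. The leading term is guaranteed to dominate only when $\epsilon$ is small relative to $g^2$ and $1/\kappa$, and the histogram's savings set in slowly in high dimension. We have not optimized the lower-order terms or run experiments. Doing both would show at what data sizes the method becomes useful in practice.
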